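# Statistically Optimal Algebraic Estimation of Affine Subspaces under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic subspace clustering recovers a union of $n$ affine subspaces from noiseless points, with no model for how the points are distributed. We determine the best possible accuracy when the points carry isotropic Gaussian noise of known variance $\sigma^2$. We assume that the union is transversal or consists of hyperplanes, that the number and dimensions of the subspaces are known, and that the points have unknown, compactly supported densities on them. We prove that vanishing polynomials lose no information: as its degree grows, a weighted algebraic estimator approaches the local asymptotic minimax bound, including the constant. For large $\sigma$ the optimal variance has order $\sigma^{2\kappa}$, where $\kappa\le 2n$ is an algebraic invariant of the union and the data. For hyperplanes we find its generic value exactly. In particular, for $2\le n\le (D+3)/2$ hyperplanes of $\mathbb R^D$ and generic densities, order $\sigma^{2n+4}$ points are necessary and sufficient, whereas bias-corrected least squares has variance of order $\sigma^{4n}$.

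## 1 Introduction

Subspace clustering explains a data set by a union of a few linear or affine subspaces. *Algebraic Subspace Clustering* (ASC), also called GPCA [2], [3], finds this union through the polynomials that vanish on the data.

**What algebraic methods offer.** ASC needs no model for the distribution of the points inside the subspaces. Tsakiris and Vidal [1] proved that polynomials of degree $n$ recover a transversal union of $n$ affine subspaces from noiseless points in general position. Other guarantees for hyperplanes typically assume a specific distribution, such as a Gaussian on each hyperplane [4], [5]. How best to embed the data when they are noisy is left open in [1].

**Dealing with noise.** Polynomial fitting is biased on noisy data. For Gaussian noise the bias disappears if monomials are replaced by Hermite polynomials. This gives consistent estimators of hypersurfaces [6], and parametric rates for the polynomials that define an algebraic set [7]. These results do not say whether a different method could do better.

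For a single line, the optimal variance was found by Bickel and Ritov [8]. General semiparametric theory describes it through all functions with zero conditional mean [9], [10], but does not say whether polynomials suffice. At high noise, moments are known to govern the sample complexity of Gaussian location mixtures [11] and of orbit recovery [12]. There the hidden distribution has finitely many parameters, while here it is unknown.

**Paper contributions.** We consider transversal unions and unions of hyperplanes, with unknown compactly supported densities and known Gaussian noise. We show that

1. an algebraic estimator approaches the optimal asymptotic variance as its degree grows, at every noise level;
2. the optimal variance grows as $\sigma^{2\kappa}$, where $\kappa$ is the least degree at which the vanishing polynomials detect every motion of the subspaces;
3. for hyperplanes of $\mathbb R^D$, $D\ge2$, we have $n+e\le\kappa\le 2n$, where $e$ is the least integer with $\binom{D+e}{e}\ge nD$, and generic data attain the lower end.

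The main tool is a density theorem for the vanishing ideal in a space of entire functions. The results concern statistical accuracy in estimating the subspaces. We make no claim about running time.

## 2 Algebraic Subspace Clustering Review

### 2.1 Unions of Affine Subspaces and Their Ideals

Let $\Psi=\bigcup_{j=1}^nA_j\subset\mathbb R^D$, $n\ge2$, where $A_j$ is an affine subspace of dimension $d_j$ and codimension $c_j\ge1$. We write $\pi_j$ for the orthogonal projection onto $A_j$ and $\delta_j$ for the distance to $A_j$.

Let $R_K$ be the space of real polynomials of degree at most $K$. Its dimension is $M_K=\binom{D+K}{K}$, and $M_K=0$ for $K<0$. Let $I$ be the vanishing ideal of $\Psi$ and $I_K=I\cap R_K$.

The embedding $x\mapsto(1,x)$ associates to $\Psi$ a union $\tilde\Phi$ of linear subspaces of $\mathbb R^{D+1}$. Homogenization identifies $I_K$ with the forms of degree $K$ that vanish on $\tilde\Phi$ [1].

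For distinct hyperplanes $A_j=\{\ell_j=0\}$, normalized by $|\nabla\ell_j|=1$, we put $p=\ell_1\cdots\ell_n$ and $p_j=p/\ell_j$. Then $I_K=pR_{K-n}$.

### 2.2 Transversal Unions

The union $\tilde\Phi$ is *transversal* if the subspaces indexed by any set $T$ meet in codimension $\min\{D+1,\sum_{j\in T}c_j\}$. This holds for almost every $\Psi$ [1].

**Definition 1.** $\Psi$ is *admissible* if $\tilde\Phi$ is transversal, or if the $A_j$ are distinct hyperplanes.

**Lemma 2.** *Let $\Psi$ be admissible.*

*(a) If $\tilde\Phi$ is transversal, then subspaces $A_j$ with a common point have linearly independent normal spaces.*

*(b) No $A_j$ contains another.*

*(c) For $K\ge n$, the dimension of $I_K$ is constant under small perturbations of $\Psi$.*

*Proof.* (a) The homogenized subspaces have nonzero intersection. By transversality, the affine forms defining them are linearly independent. A dependence among their gradients would give a nontrivial combination that is constant. That constant is zero at the common point, a contradiction.

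Part (b) follows from (a), and is clear for hyperplanes. Part (c) is also clear for hyperplanes. Otherwise, transversality is an open condition, and the Hilbert function of a transversal union in degrees $K\ge n$ depends only on the dimensions [13]. ∎

### 2.3 The Hermite Embedding

For a polynomial $F$, let $F^\sharp=\exp(-\sigma^2\Delta/2)F$, where $\Delta$ is the Laplacian. This replaces each monomial by a Hermite polynomial. If $\xi$ is standard Gaussian in $\mathbb R^D$, then
$$\mathbb E\,F^\sharp(x+\sigma\xi)=F(x),\qquad \mathbb E\,F^\sharp(x+\sigma\xi)^2=\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}\,|\partial^\alpha F(x)|^2. \tag{1}$$

## 3 Problem Statement and Contributions

### 3.1 Noisy Affine Subspace Estimation Problem

From now on $\Psi$ is admissible. A *data law* is a probability measure $\mu=\mu_1+\dots+\mu_n$, where each $\mu_j$ is nonzero, has a density on $A_j$, and is supported in the interior of a closed ball $B$. An analytic function that vanishes $\mu$-almost everywhere therefore vanishes on $\Psi$. This plays the role of general position.

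We observe $N$ independent points
$$y_i=x_i+\sigma\xi_i,\qquad x_i\sim\mu,$$
where $\xi_i$ is standard Gaussian and independent of $x_i$. Their common law is denoted by $P$. We know $B$, $\sigma>0$ and $d_1,\dots,d_n$, and we wish to estimate $\Psi$.

The distance between two unions is the largest norm of the difference between corresponding projections $\pi_j$, minimized over relabelings. To express small errors, let $\Theta$ be the space of tuples $\theta=(\theta_1,\dots,\theta_n)$, where $\theta_j$ is an affine map from $A_j$ to its normal space. Fix a Euclidean norm on $\Theta$. The unions
$$\Psi_\theta=\bigcup_j\{x+\theta_j(x):x\in A_j\}$$
form a neighborhood of $\Psi$, and $\operatorname{dist}(\Psi_\theta,\Psi)\asymp|\theta|$ for small $\theta$.

Put
$$m(F)=\int F\,d\mu,\qquad \hat m(F)=\frac1N\sum_iF^\sharp(y_i),\qquad \|F\|_\sigma^2=\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}\int|\partial^\alpha F|^2d\mu .$$
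By (1), $F^\sharp(y)$ has mean $m(F)$ and second moment $\|F\|_\sigma^2$. For a fixed norm $|\cdot|_K$ on the dual of $R_K$, it follows that
$$\mathbb E\,|\hat m-m|_K^2\le C\max\{1,\sigma\}^{2K}/N. \tag{2}$$
Constants $C$ may depend on $\Psi,\mu,B$ and $K$. They do not depend on $N$, nor on $\sigma$ except in Section 4.2.

### 3.2 Traditional Algebraic Approach

A classical criterion sums, over the data, the product of the squared distances to the subspaces [2]. We correct its bias as in [6]. For $\Psi'=\bigcup A_j'$, let $E_{\Psi'}=\prod_j\operatorname{dist}(\cdot,A_j')^2$. Let $\bar\Psi$ minimize $\hat m(E_{\Psi'})$ over the compact set of tuples of subspaces that have the given dimensions and meet $B$.

**Proposition 3.** *We have $\operatorname{dist}(\bar\Psi,\Psi)\le C|\hat m-m|_{2n}$. Hence the mean squared error is at most $C\sigma^{4n}/N$ for $\sigma\ge1$. If some $d_j\ge1$, the limiting covariance of $\sqrt N\bar\theta$, where $\bar\Psi=\Psi_{\bar\theta}$, has norm at least $\sigma^{4n}/C$.*

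*Proof.* If $m(E_{\Psi'})=0$, then $\Psi\subset\Psi'$. Matching subspaces in order of decreasing dimension and using Lemma 2(b) gives $\Psi'=\Psi$. Near $\Psi$,
$$m(E_{\Psi_\theta})=\sum_j\int|\theta_j|^2\prod_{i\ne j}\delta_i^2\,d\mu_j+O(|\theta|^3),$$
and the quadratic term is positive definite. By compactness, $m(E_{\Psi'})\ge\operatorname{dist}(\Psi',\Psi)^2/C$ for all $\Psi'$. The definition of $\bar\Psi$ gives
$$m(E_{\bar\Psi})\le(m-\hat m)(E_{\bar\Psi}-E_\Psi)\le C\operatorname{dist}(\bar\Psi,\Psi)\,|\hat m-m|_{2n}.$$
This proves the first claim, and (2) gives the second.

Let $H$ be the Hessian of $m(E_{\Psi_\theta})$ at $0$. It does not depend on $\sigma$. The first-order condition yields
$$\bar\theta=-H^{-1}\hat m(\nabla_\theta E_{\Psi_\theta}|_{\theta=0})+o_P(N^{-1/2}).$$
Take $v\in\Theta$ with $v_j$ nonconstant and all other components zero. The derivative of $E_{\Psi_\theta}$ along $v$ is $-2\langle v_j(\pi_jx),x-\pi_jx\rangle\prod_{i\ne j}\delta_i^2$. It lies in $I$ and has degree exactly $2n$. By (1), its value under $\hat m$ has variance at least $\sigma^{4n}/(CN)$. ∎

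Two questions arise.

**Question 4.** Does an estimator based only on vanishing polynomials lose information?

**Question 5.** How must $N$ grow with $\sigma$? Is the exponent $4n$ necessary?

### 3.3 Contributions

For a motion $v\in\Theta$, define
$$L_v(F)=\sum_j\int\langle v_j(x),\nabla F(x)\rangle\,d\mu_j(x),\qquad J_K(v)=\sup_{0\ne F\in I_K}\frac{L_v(F)^2}{\|F\|_\sigma^2},$$
with $J_K=0$ if $I_K=0$. The quadratic forms $J_K$ increase with $K$, and by Cauchy–Schwarz they are bounded by $\sigma^{-2}\sum_j\int|v_j|^2d\mu_j$. Let $J$ be their limit. We identify these forms with matrices.

**Definition 6.** The *detection degree* $\kappa$ is the least $K$ such that $L_v$ is nonzero on $I_K$ for every $v\ne0$.

The detection degree does not depend on $\sigma$. Theorem 9(a) shows that it is at most $2n$.

Our estimator $\hat\Psi_K$ minimizes
$$S_K(\Psi')=\max\left\{\frac{\big(\sum_iF^\sharp(y_i)\big)^2}{\sum_iF^\sharp(y_i)^2}\ :\ 0\ne F\in R_K,\ F|_{\Psi'}=0\right\} \tag{3}$$
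over the unions within distance $N^{-1/3}$ of $\bar\Psi$. If there is no minimizer, we keep $\bar\Psi$. The weighting in (3) is that of the continuously updated method of moments [14]. The idea of reaching efficiency through a growing set of moment conditions goes back to Chamberlain [15].

To compare with arbitrary estimators, we let the truth vary. For small $\theta$ and a small bounded function $q$ with $\int q\,d\mu=0$, let
$$\mu_{\theta,q}=\sum_j(\mathrm{id}+\theta_j)_*\big((1+q)\mu_j\big).$$
This is a data law on $\Psi_\theta$. A *submodel* is a family $\theta\mapsto\mu_{\theta,q(\theta)}$ in which $q$ is linear in $\theta$. Our first theorem answers Question 4.

**Theorem 7.** *Let $\Psi$ be admissible, let $\mu$ be a data law, and let $\sigma>0$.*

*(a) Let $K\ge\max\{n,\kappa\}$ and write $\hat\Psi_K=\Psi_{\hat\theta_K}$. In every submodel and for every fixed $h\in\Theta$, under $\theta=h/\sqrt N$ the error $\sqrt N(\hat\theta_K-\theta)$ converges in law to $\mathcal N(0,J_K^{-1})$.*

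*(b) For every $0<\eta<1$ there is a submodel in which every estimator $\hat\theta$ satisfies, for all $u\in\Theta$,*
$$\lim_{r\to\infty}\ \liminf_{N\to\infty}\ \sup_{|\theta|\le r/\sqrt N}N\,\mathbb E_\theta\langle u,\hat\theta-\theta\rangle^2\ \ge\ (1-\eta)\,u^\top J^{-1}u .$$

Since $J_K^{-1}\to J^{-1}$, the algebraic estimators approach the optimal covariance. The next two theorems answer Question 5.

**Theorem 8.** *Let $\Psi$ be admissible and let $\mu$ be a data law. For all $\sigma\ge1$,*
$$\sigma^{2\kappa}/C\le\|J^{-1}\|\le\|J_\kappa^{-1}\|\le C\sigma^{2\kappa}.$$

We say that a property holds for *generic* $\mu$ if it holds whenever the moments of degree at most $2n$ of $(\mu_1,\dots,\mu_n)$ avoid a proper algebraic cone in $\bigoplus_j(R_{2n}|_{A_j})^*$. Starting from any data law, almost every small reweighting of the $\mu_j$ by polynomials of degree $2n$ is generic.

**Theorem 9.** *Let $\Psi$ be admissible.*

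*(a) Every data law has $\kappa\le2n$.*

*(b) Suppose that the $A_j$ are hyperplanes and $D\ge2$. Let $e$ be the least integer with $\binom{D+e}{e}\ge nD$. Then $\kappa\ge n+e$, with equality for generic $\mu$. If the sets $A_1\cap A_j$, $j\ge2$, are nonempty and distinct, then for $B$ large enough some data law has $\kappa=2n$.*

*(c) Suppose that the normal spaces are linearly independent and $\sum c_j<D$. Then $\kappa\ge n$, and for $B$ large enough some data law has $\kappa=2n$. If also every $d_j\ge2n-2$, then $\kappa\le n+2$ for generic $\mu$.*

*(d) For a general union of $n$ subspaces of codimension $c$ in $\mathbb R^D$, $D\ge2$, every data law has $\kappa\asymp n^{1/c}$, with constants that depend only on $D$.*

Theorem 8 lets $N$ tend to infinity first. For hyperplanes the same exponents hold at finite sample sizes.

**Theorem 10.** *Let $\Psi$ be a union of distinct hyperplanes, with $D\ge2$. Suppose that either*

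*(A) $\binom{D+e}{e}\ne nD$ and $\mu$ is generic, so that $\kappa=n+e$; or*

*(B) $\mu$ is a law with $\kappa=2n$ as constructed in the proof of Theorem 9(b).*

*Then there is a constant $C$ such that the following hold for all $\sigma\ge1$.*

*(a) An estimator that uses neither $\Psi$ nor $\mu$ has mean squared error at most $C\sigma^{2\kappa}/N$ for every $N$.*

*(b) For $0<\varepsilon<1/C$ there is a data law $\mu_{\theta,q}$ with $\operatorname{dist}(\Psi_\theta,\Psi)\ge\varepsilon$ and $|\theta|+\sup_B|q|\le C\varepsilon$. If $N\le\sigma^{2\kappa}/(C\varepsilon^2)$, every test between this law and $\mu$, based on $y_1,\dots,y_N$, has error probabilities summing to at least $1/2$.*

**Example 11.** Take ten hyperplanes of $\mathbb R^{20}$. Since $\binom{22}{2}=231>200$, we have $e=2$. For generic data, accuracy $\varepsilon$ requires order $\sigma^{24}/\varepsilon^2$ points, and this many suffice. The least squares estimator of Section 3.2 has asymptotic variance of order $\sigma^{40}/N$ on the same data.

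Section 4 develops the analytic tools, and Section 5 proves the four theorems.

## 4 Analytic Geometry of Unions of Affine Subspaces

### 4.1 Statistics as Entire Functions

Let $\gamma_\sigma$ be the Gaussian density of the noise, extended holomorphically to $\mathbb C^D$. For $\varphi\in L^2(P)$, put $f_\varphi(z)=\int\varphi(y)\gamma_\sigma(y-z)\,dy$. Then $f_\varphi(x)=\mathbb E[\varphi(y)\mid x]$, and $f_{F^\sharp}=F$. The following is an averaged form of Bargmann's isometry [16].

**Lemma 12.** *The function $f=f_\varphi$ is entire, and*
$$\int\varphi^2dP=\|f\|_\sigma^2=(\pi\sigma^2)^{-D}\int\!\!\int_{\mathbb C^D}|f(z)|^2e^{-|z-x|^2/\sigma^2}\,dz\,d\mu(x).$$
*The second equality holds for every entire function.*

*Proof.* For $\mu$-almost every $x$, the function $\xi\mapsto\varphi(x+\sigma\xi)$ is square integrable for the standard Gaussian. Hence $f$ is entire, and the Hermite coefficients of that function are $\sigma^{|\alpha|}\partial^\alpha f(x)/\alpha!$. Parseval's identity, integrated in $x$, gives the first equality. For the second, the monomials $(z-x)^\alpha$ are orthogonal for the complex Gaussian weight, with squared norms $\sigma^{2|\alpha|}\alpha!$. ∎

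**Lemma 13.** *Let $K\ge1$. Let $\Lambda$ be a linear functional that vanishes on $R_{K-1}$ and satisfies $|\Lambda(f)|\le b\max_B(|f|+|\nabla f|)$. Then $|\Lambda(f)|\le Cb\,\sigma^{-K}\|f\|_\sigma$ for all entire $f$ and all $\sigma\ge1$.*

*Proof.* There is $C_1$ such that $|\Lambda((\cdot-x)^\alpha)|\le bC_1^{|\alpha|}$ for all $x\in B$ and $|\alpha|\ge1$. Expand $f$ at $x$ and apply Cauchy–Schwarz:
$$|\Lambda(f)|^2\le b^2\Big(\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}|\partial^\alpha f(x)|^2\Big)\Big(\sum_{|\alpha|\ge K}\frac{(C_1/\sigma)^{2|\alpha|}}{\alpha!}\Big).$$
The last sum is at most $\sigma^{-2K}\exp(DC_1^2)$. Now integrate over $x\sim\mu$. ∎

### 4.2 Density of the Vanishing Ideal

**Proposition 14.** *Let $\Psi$ be admissible. Let $f$ be entire, real on $\mathbb R^D$ and zero on $\Psi$, with $\|f\|_\sigma<\infty$. Then $f$ is a limit in $\|\cdot\|_\sigma$ of polynomials in $I$.*

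For linear subspaces, the Taylor polynomials of $f$ at the origin already vanish on $\Psi$. For affine subspaces they need not, so a different construction is required. Principal ideals in the classical Fock space were studied by Newman and Shapiro [17]. Our proof cuts $f$ off and corrects the result by solving a $\bar\partial$ equation, a method used for weighted polynomial approximation by Taylor [18]. We use the following standard estimate.

**Theorem 15 (Hörmander [19], Demailly [20]).** *Let $\psi\not\equiv-\infty$ be plurisubharmonic on $\mathbb C^D$. Let $\beta$ be a smooth $\bar\partial$-closed $(0,1)$-form, compactly supported in an open set on which $\psi-|z|^2/2$ is plurisubharmonic. If $\int|\beta|^2e^{-\psi}<\infty$, then $\bar\partial u=\beta$ has a solution with $\int|u|^2e^{-\psi}\le C_0\int|\beta|^2e^{-\psi}$, where $C_0$ is an absolute constant.*

*Proof of Proposition 14.* Rescale so that $\sigma=1$. In this proof $A_j$ denotes the complexified subspace, on which $f$ also vanishes, and $\delta_j$ is the distance to it. By Lemma 12,
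$$\|f\|_1^2=\pi^{-D}\int|f|^2e^{-|z|^2+h(z)}dz,\qquad h(z)=\log\int e^{2\langle\operatorname{Re}z,x\rangle-|x|^2}d\mu(x).$$
The function $h$ is Lipschitz, because $\mu$ has compact support. Put $\rho=\prod_j(1+\delta_j^{-2})^{c_j}$.

*Step 1: a uniform local estimate.* Write $U(a,r)$ for the ball of radius $r$ about $a\in\mathbb C^D$. We claim that there are $r_0,r_1$ and $C$ such that, for every $a$ and every entire $g$ that vanishes on $\Psi$,
$$\int_{U(a,r_0)}|g|^2\rho\le C\int_{U(a,r_1)}|g|^2. \tag{4}$$
By the mean value inequality, it suffices to bound the left side by $C\sup|g|^2$ over a ball of fixed radius about $a$.

Suppose first that the $A_j$ are hyperplanes. The quotient $g/\ell_j$ is entire and vanishes on the other hyperplanes. Moreover,
$$\sup_{U(a,r)}|g/\ell_j|\le\sup_{U(a,r+2)}|g|.$$
This is clear where $|\ell_j|\ge1$. Elsewhere it follows from the maximum principle on the normal disc $|\ell_j|\le1$. Take $r_0=1$ and divide successively by those $\ell_j$ with $\delta_j(a)\le2$. The remaining factors of $\rho$ are at most $2$ on $U(a,1)$. This bounds $|g|^2\rho$ as required.

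Suppose next that $\tilde\Phi$ is transversal. For each index set $T$, the quadratic function $\sum_{j\in T}\delta_j^2$ attains its infimum. So we can choose $r_0$ such that, for every $a$, the subspaces in $T=\{j:\delta_j(a)\le2r_0\}$ have a common point. The factors of $\rho$ with $j\notin T$ are bounded on $U(a,r_0)$.

By Lemma 2(a), there are affine coordinates $(w_0,(w_j)_{j\in T})$ with $w_j\in\mathbb C^{c_j}$, $|w_j|=\delta_j$ and $w_0(a)=0$. Their linear part can be chosen to depend only on $T$. Then $U(a,r_0)$ lies in a product of coordinate balls of fixed radius centered at $w=0$. This product lies in a ball of fixed radius about $a$.

For fixed $w_0$ and unit vectors $b_j$, the function $g(w_0,(t_jb_j)_{j\in T})$ is divisible by $\prod t_j$. The maximum principle gives $|g|\le C\sup|g|\prod_{j\in T}|w_j|$. Since $|w_j|^{2-2c_j}$ is locally integrable on $\mathbb C^{c_j}$, estimate (4) follows.

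*Step 2: a singular weight.* Apply (4) to $g(z)=f(z)\exp(-z\cdot\bar a+|a|^2/2)$, for which $|g|^2=|f|^2e^{-|z|^2}e^{|z-a|^2}$. Multiply by $e^{h(a)}$ and integrate over $a$. Since $h$ is Lipschitz, we obtain
$$\int|f|^2e^{-|z|^2+h}\rho<\infty. \tag{5}$$

The function $s=\sum_jc_j\log\delta_j^2$ is plurisubharmonic. We have $e^h\rho=e^{k-s}$, where $k=h+\sum_jc_j\log(1+\delta_j^2)$ is Lipschitz. Mollifying $k$ at a large fixed scale gives a smooth Lipschitz function $k'$ with $k-k'$ bounded and Hessian of norm at most $1$.

Let $\psi=|z|^2-k'$, plus a constant that makes $\psi$ positive. Then $\psi-|z|^2/2$ is convex. By (5) and $\rho\ge1$,
$$\int|f|^2e^{-\psi-s}<\infty,\qquad \|g\|_1^2\le C\int|g|^2e^{-\psi-s}\quad\text{for all entire } g. \tag{6}$$

*Step 3: weights of logarithmic growth.* For large $r$ we have $|\nabla\psi|\le7r$ on $|z|\le3r$, and $\psi\ge|z|^2/2$ on $|z|\ge r$.

Let $\tau$ be the supremum of the affine functions tangent to $\psi$ at points with $|z|\le3r$. It is convex, is at most $\psi$, and equals $\psi$ on $|z|\le3r$. For large $r$ it is at most $8r|z|$ on $|z|\ge r$.

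Let $\lambda=1200r^2\log(|z|/50r)$. For $|z|\le50r$ we have $\lambda\le0<\psi$. For $|z|\ge50r$ we have $\lambda\le24r|z|\le\psi$. Also $\lambda>\tau$ near $|z|=100r$, because $1200\log2>800$. Hence
$$\psi_r=\begin{cases}\max\{\tau,\lambda\},&|z|\le100r,\\ \lambda,&|z|>100r\end{cases}$$
is plurisubharmonic. It is at most $\psi$, equals $\psi$ on $|z|\le3r$, and grows logarithmically.

*Step 4: the polynomials.* Let $\chi$ be a smooth cutoff that equals $1$ on $|z|\le r$, is supported in $|z|\le2r$, and has gradient at most $C/r$. Apply Theorem 15 with the weight $\psi_r+s$ and the form $\beta=f\bar\partial\chi$. We obtain $u$ such that $F=\chi f-u$ is entire and
$$\int|u|^2e^{-\psi_r-s}\le C\int_{|z|\ge r}|f|^2e^{-\psi-s}.$$

In particular $\int|F|^2e^{-\psi_r-s}<\infty$. Since $\psi_r+s$ is bounded above by a multiple of $\log(2+|z|)$, the mean value inequality shows that $F$ has polynomial growth. So $F$ is a polynomial. Since $\delta_j^{-2c_j}$ is not integrable near any point of $A_j$, $F$ vanishes on $\Psi$.

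Finally, $f-F=(1-\chi)f+u$ and $\psi_r\le\psi$. By (6),
$$\|f-F\|_1^2\le C\int_{|z|\ge r}|f|^2e^{-\psi-s}\longrightarrow0\qquad(r\to\infty).$$
Replacing the coefficients of $F$ by their real parts gives an element of $I$ and does not increase the error. ∎

## 5 Proofs of Main Theorems

### 5.1 Proof of Theorem 7

We begin with the scores. For $v\in\Theta$, write $v(x)=v_j(x)$ on $A_j$, which is unambiguous $\mu$-almost everywhere.

In a submodel, the joint law of the undisplaced point $x\in\Psi$ and the observation $y$ has density $(1+q(\theta)(x))\,\gamma_\sigma(y-x-\theta(x))$ with respect to $d\mu(x)\,dy$. This family is differentiable in quadratic mean. So is its $y$-marginal, whose score is the conditional expectation of the joint score [21, Section 25.5]. The score in direction $v$ is therefore $s_v+t_{q(v)}$, where
$$s_v=\sigma^{-2}\,\mathbb E[\langle y-x,v(x)\rangle\mid y],\qquad t_q=\mathbb E[q(x)\mid y].$$
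Conditioning on $x$ shows that, for $\varphi\in L^2(P)$,
$$\int\varphi\,s_v\,dP=L_v(f_\varphi),\qquad \int\varphi\,t_q\,dP=\int f_\varphi\,q\,d\mu. \tag{7}$$

(a) By Lemma 2(c), the polynomials in $R_K$ that vanish on $\Psi_\theta$ have a basis $\mathbf F_\theta$ that is smooth in $\theta$ near $0$. Put
$$g(\theta)=\hat m(\mathbf F_\theta),\qquad \hat W(\theta)=\frac1N\sum_i\mathbf F_\theta^\sharp(y_i)\,\mathbf F_\theta^\sharp(y_i)^\top .$$
Then $S_K(\Psi_\theta)=Ng(\theta)^\top\hat W(\theta)^{-1}g(\theta)$.

Let $W$ be the Gram matrix of $\mathbf F_0$ for $\|\cdot\|_\sigma$, and let $\Gamma$ be the derivative of $m(\mathbf F_\theta)$ at $0$. Differentiating the identity $\mathbf F_\theta(x+\theta(x))=0$ on $\Psi$ gives
$$\Gamma v=-L_v(\mathbf F_0). \tag{8}$$
Hence $\Gamma^\top W^{-1}\Gamma=J_K$. The map $\Gamma$ is injective because $K\ge\kappa$.

By Proposition 3, with probability tending to one the search region lies between two balls about $0$ with radii of order $N^{-1/3}$. Uniformly on this region,
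$$g(\theta)=g(0)+\Gamma\theta+O_P(N^{-2/3}),\qquad \hat W(\theta)=W+o_P(1).$$
Comparison with $\theta=0$ gives $\hat\theta_K=O_P(N^{-1/2})$. On this scale, $S_K$ differs by $o_P(1)$ from a quadratic function of $\sqrt N\theta$ with Hessian $2J_K$. Therefore
$$\sqrt N\,\hat\theta_K=\frac1{\sqrt N}\sum_i\omega(y_i)+o_P(1),\qquad \omega=-J_K^{-1}\Gamma^\top W^{-1}\mathbf F_0^\sharp .$$

The vector $\omega$ has mean zero and covariance $J_K^{-1}$. By (7) and (8), $\int\omega\,(s_v+t_{q(v)})\,dP=v$. The central limit theorem and Le Cam's third lemma [21, Chapter 6] now give (a).

(b) Let $\mathcal T$ be the closure of the set of scores $t_q$, where $q$ is bounded with mean zero. Let $\mathcal V$ be its orthogonal complement among the mean-zero functions in $L^2(P)$.

By (7), $\varphi\in\mathcal V$ exactly when $f_\varphi$ is $\mu$-almost everywhere constant and has mean zero. This means that $f_\varphi$ vanishes on $\Psi$. By Lemma 12 and Proposition 14, the functions $F^\sharp$ with $F\in I$ are dense in $\mathcal V$. Using (7) again,
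$$\|\mathrm{Proj}_{\mathcal V}\,s_v\|^2=\sup_{0\ne F\in I}\frac{L_v(F)^2}{\|F\|_\sigma^2}=J(v).$$

The Fisher information of a submodel is thus the quadratic form
$$\mathcal J(v)=\|s_v+t_{q(v)}\|^2=J(v)+\|\mathrm{Proj}_{\mathcal T}\,s_v+t_{q(v)}\|^2 .$$
By choosing $q$ on a basis of $\Theta$, we can make the last term as small as we like. Since $J$ is positive definite, we can arrange $J\preceq\mathcal J\preceq(1-\eta)^{-1}J$.

In a model that is differentiable in quadratic mean with invertible information $\mathcal J$, the Hájek–Le Cam theorem [21, Theorem 8.11] bounds the left side of (b) from below by $u^\top\mathcal J^{-1}u$. ∎

### 5.2 Proof of Theorem 8

For a fixed norm on $R_\kappa$ and $\sigma\ge1$, we have $\|F\|_\sigma\le C\sigma^\kappa|F|$. The map $v\mapsto L_v|_{I_\kappa}$ is injective, so $J_\kappa(v)\ge|v|^2/(C\sigma^{2\kappa})$. Together with $J_\kappa\preceq J$, this gives the last two inequalities.

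For the first, choose $v\ne0$ such that $L_v$ vanishes on $I_{\kappa-1}$. The bilinear form $\int FG\,d\mu$ on $R_{\kappa-1}$ has kernel $I_{\kappa-1}$. Hence there is $q\in R_{\kappa-1}$ such that
$$\Lambda(F)=L_v(F)-\int Fq\,d\mu$$
vanishes on $R_{\kappa-1}$. On $I$ we have $\Lambda=L_v$. Lemma 13 gives $J(v)\le C\sigma^{-2\kappa}$. ∎

### 5.3 Proof of Theorem 9

We use Rado's theorem in the following form [22]. Let $X_1,\dots,X_r$ be nonempty subsets of a finite-dimensional vector space. The largest rank of a choice of one vector from each $X_i$ equals
$$\min_{T\subset\{1,\dots,r\}}\Big(\dim\operatorname{span}\bigcup_{i\in T}X_i+r-|T|\Big).$$

For $K\le2n$, the matrix of $v\mapsto L_v|_{I_K}$ is linear in the moments that define genericity. Its generic rank is therefore at least its rank at any moment vector, including that of atomic measures.

(a) Let $v_j\ne0$. Let $G$ vanish on every $A_i$ with $i\ne j$, but not on $A_j$. Put
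$$F=G^2\,\langle v_j(\pi_jx),x-\pi_jx\rangle\in I .$$
Then $\nabla F=0$ on $A_i$ for $i\ne j$, and $\nabla F=G^2v_j$ on $A_j$. Hence
$$L_v(F)=\int G^2|v_j|^2d\mu_j>0,\qquad \deg F\le2\deg G+2. \tag{9}$$
By Lemma 2(b), $G$ can be a product of $n-1$ affine forms. So $\kappa\le2n$.

(b) Here $\dim\Theta=nD$. Viewing $v_j$ as a scalar affine function on $A_j$, we have
$$L_v(pG)=\sum_j\int v_jp_jG\,d\mu_j. \tag{10}$$
Since $\dim I_{n+e-1}=M_{e-1}<nD$, we get $\kappa\ge n+e$. The same parameter count appears in Carlini's work on decomposing a form into forms with one variable fewer [23].

Let $\mu_j$ consist of $D$ general points of $A_j$. They are affinely independent, and $p_j$ does not vanish at them. By (10), the rank of $v\mapsto L_v|_{I_{n+k}}$ equals the rank of evaluating $R_k$ at these $nD$ points.

Evaluations at the points of $t$ of the hyperplanes span a space of dimension $a_k(t)=M_k-M_{k-t}$. The function $a_k$ is concave in $t$, and $a_k(0)=0$. By Rado's theorem the rank is
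$$\min_{0\le t\le n}\big(a_k(t)+(n-t)D\big)=\min\{nD,\ a_k(n)\}. \tag{11}$$

We have $M_n=\sum_i\binom Di\binom ni\ge nD+2$, so $e\le n$. If $e<n$, then $a_e(n)=M_e\ge nD$. If $e=n$, then $a_e(n)=M_n-1>nD$. Thus the generic rank at $k=e$ is $nD$, and $\kappa=n+e$ for generic $\mu$.

For the last claim, choose an affine form $\lambda$ such that $Q=(\lambda p_1)|_{A_1}$ is a product of $n$ nonconstant, pairwise nonproportional affine forms. Let $U$ be an open ball of $A_1$ that meets all their zero sets.

Let $G$ be a polynomial on $A_1$ of degree less than $n$. If $QG$ does not change sign on $U$, then every factor of $Q$ divides $G$, so $G=0$. Hence the convex function $G\mapsto\int_U\exp(QG)$ tends to infinity along every ray, and it has a minimizer $G_0$.

Give $\mu_1$ a density proportional to $\exp(QG_0)$ on $U$, and choose the other $\mu_j$ arbitrarily. The first-order condition at $G_0$ reads
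$$\int\lambda p_1G\,d\mu_1=0\qquad\text{for all }G\in R_{n-1}. \tag{12}$$
By (10), $L_v$ vanishes on $I_{2n-1}$ for $v=(\lambda|_{A_1},0,\dots,0)$. So $\kappa=2n$.

(c) Choose affine coordinates $(w_1,\dots,w_n,u)$ with $A_j=\{w_j=0\}$. The block $u$ is nonempty. Every monomial of an element of $I$ contains a variable from each block $w_j$, so $\kappa\ge n$.

Let $\mu_1$ be invariant under changing the sign of any one of the blocks $w_2,\dots,w_n,u$. Let $v_1$ be the normal component of the field $u_1\,\partial/\partial w_{1,1}$ on $A_1$, and let $v_j=0$ for $j>1$. For $F\in I$,
$$L_v(F)=\int u_1\,\frac{\partial F}{\partial w_{1,1}}\,d\mu_1 .$$
Each monomial of the integrand has degree at most $\deg F$ and involves all $n$ of these blocks. Its integral is zero unless its degree in each block is even. So $L_v$ vanishes on $I_{2n-1}$, and $\kappa=2n$.

Now suppose that every $d_j\ge2n-2$, and let $\mu_j$ consist of $d_j+1$ general points of $A_j$. If $d$ is the largest dimension in a subfamily $T$, then
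$$\sum_{j\in T}(d_j+1)\le n(d+1)\le\binom{d+2}{2}.$$
By Rado's theorem, all these points impose independent conditions on $R_2$.

Given $v\ne0$, choose one of the points, say $a\in A_j$, with $v_j(a)\ne0$. Take $G\in R_2$ equal to $1$ at $a$ and $0$ at the other points. Take affine forms $\ell_i$ that vanish on $A_i$, with $\ell_i(a)\ne0$ for $i\ne j$ and $\langle v_j(a),\nabla\ell_j\rangle\ne0$. Then $F=G\ell_1\cdots\ell_n\in I_{n+2}$ has zero gradient at the other points, and $L_v(F)\ne0$. Hence $\kappa\le n+2$ for generic $\mu$.

(d) Hong, Huang and Tsakiris [24, Theorem 1 and Section 3.1] proved the following. The ideal of $k$ general subspaces of codimension $c$ in $\mathbb P^D$ has initial degree at least $k^{1/c}-c$ and regularity at most $\binom{D+c-3}{c-1}(ck^{1/c}+1)$.

The first bound gives $\kappa\ge\max\{1,n^{1/c}-c\}$. An ideal is generated in degrees at most its regularity. So the second bound, applied to $n-1$ subspaces, supplies a polynomial $G$ in (9) of degree $O(n^{1/c})$. ∎

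### 5.4 Proof of Theorem 10

(a) In case (B), use Proposition 3. In case (A), minimize
$$\sum_{|\alpha|\le e}\hat m(x^\alpha p')^2$$
over the products $p'$ of $n$ affine forms with unit gradients whose zero sets meet $B$.

We first show that, for generic $\mu$, the functional $m$ annihilates $p'R_e$ only when $p'=\pm p$. The moments of the $\mu_j$ determine $m|_{R_{n+e}}$ through a linear surjection onto the annihilator of $pR_e$.

Suppose that $\gcd(p,p')$ has degree $n-t$, where $1\le t\le n$. Such $p'$ form a family of dimension at most $tD$. Since $\dim(pR_e\cap p'R_e)=M_{e-t}$, annihilating $p'R_e$ imposes $a_e(t)$ further linear conditions on $m$. In case (A) we have $a_e(n)>nD$, so concavity gives $a_e(t)>tD$. The exceptional functionals therefore form a semialgebraic cone of positive codimension. This proves the claim.

By (8) and Theorem 9(b), the map $p'\mapsto(m(x^\alpha p'))_{|\alpha|\le e}$ has injective derivative at $\Psi$. By compactness, its norm is at least $\operatorname{dist}(\Psi',\Psi)/C$, where $\Psi'$ is the union defined by $p'$. At the minimizer, comparison with $p$ bounds this norm by $C|\hat m-m|_{n+e}$. Now (2) gives (a).

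(b) We first find a smooth curve $\theta(t)$, with $\theta(0)=0$ and $\theta'(0)\ne0$, whose defining products $p^{(t)}$ satisfy
$$m(p^{(t)}G)=0\qquad\text{for all }G\in R_{\kappa-1-n}. \tag{13}$$

In case (A), these are $M_{e-1}<nD$ equations in $\theta$. By (8) and (11), their derivative at $0$ has rank $M_{e-1}$ for generic $\mu$. The implicit function theorem gives the curve. In case (B), take $p^{(t)}=(\ell_1+t\lambda)p_1$ and use (12).

Let $\mathcal Q$ be a complement of $I_{\kappa-1}$ in $R_{\kappa-1}$. Consider the linear equations
$$\int F\,d\mu_{\theta(t),q}=m(F)\qquad(F\in\mathcal Q)$$
in the unknown $q\in\mathcal Q$. At $t=0$ their matrix is the invertible Gram matrix of $\mathcal Q$ in $L^2(\mu)$, and the solution is $q=0$. So for small $t$ they have a solution $q=O(t)$. Put $\mu'=\mu_{\theta(t),q}$.

For small $t$ we have $R_{\kappa-1}=\mathcal Q\oplus p^{(t)}R_{\kappa-1-n}$. The measure $\mu$ annihilates the second summand by (13), and $\mu'$ does so because it is supported on $\Psi_{\theta(t)}$. Hence $\mu'$ and $\mu$ have the same moments of degree less than $\kappa$. In particular, $\mu'$ has mass one and is a data law.

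Lemma 13 applies to $\Lambda=\mu'-\mu$ with $b=C|t|$. Let $P'$ be the law of an observation under $\mu'$. Taking the supremum over bounded $\varphi$ and using Lemma 12,
$$\chi^2(P'\,\|\,P)=\sup_\varphi\frac{\big(\int\varphi\,d(P'-P)\big)^2}{\int\varphi^2dP}=\sup_\varphi\frac{\Lambda(f_\varphi)^2}{\|f_\varphi\|_\sigma^2}\le\frac{Ct^2}{\sigma^{2\kappa}} .$$

Take $t$ to be a fixed multiple of $\varepsilon$, large enough that $\operatorname{dist}(\Psi_{\theta(t)},\Psi)\ge\varepsilon$. If $N\chi^2(P'\|P)\le1/2$, the total variation distance between the two sample laws is at most $\frac12(\exp(1/2)-1)^{1/2}<\frac12$. This proves (b). ∎

## 6 Conclusions

For transversal unions and unions of hyperplanes in known Gaussian noise, the vanishing ideal carries all the asymptotic information that is available when the compactly supported densities on the subspaces are unknown. The Hermite embedding with the weighting (3) extracts this information as the degree grows.

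The cost of noise is set by the detection degree. For few hyperplanes in high dimension, that degree is $n+2$ for generic data and can be $2n$ for special data. Our constants depend on the union and on the data law. Their dependence on $n$ and $D$, the case of unknown noise covariance, and the cost of computing the estimators are not settled here.
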